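# Functional linear regression with unknown time shifts: minimax rates for smooth and bumpy coefficients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Functional linear regression presumes that all predictor curves share a time origin, which resting-state recordings lack. We study the model in which each curve is observed in full after an unknown cyclic shift. The curves are stationary Gaussian with eigenvalues of order $k^{-2a}$. The errors are independent of the curves and need no moments; their characteristic function is only bounded below at one known point. We determine the minimax squared error for estimating the coefficient up to a shift, in the worst case over shifts and error laws. Over a Sobolev ball of smoothness $s\ge1$ it is of order $(\log\log n/\log n)^{2s}$. If $s>2$ and the coefficient also has a fixed number of separated kinks, with their sizes and its first Fourier coefficient bounded away from zero, the order improves to $n^{-2s/(2s+4a+6)}$. Local features thus turn a logarithmic problem into a polynomial one. Under the same condition on the first coefficient, polynomially decaying spectra without long gaps give three rate regimes, sharp except for logarithmic factors at the two boundaries. The estimators use the smoothness parameters. The same rates, with $a=0$, hold for shifted curves in white noise of fixed level.

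**KEYWORDS** Functional data analysis; phase variation; minimax rate; heavy-tailed errors; multi-reference alignment; resting-state fMRI

## 1. Introduction

Neuroimaging studies often relate a clinical score to a recorded time course through the model

$$y_i=\int_0^1 z_i(t)\eta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\varepsilon_i$ absorbs the intercept and any scalar covariates independent of the curve. Wang et al. [1], building on [2], combined wavelets, the LASSO and quantile loss in order to recover local features of $\eta$ under heavy-tailed errors. They compared a smooth coefficient with a bumpy one, and applied the method to resting-state fMRI data from an ADHD study.

That application raises a question outside their theory. A resting-state scan has no stimulus, so time $t$ for one subject need not correspond to time $t$ for another. The simplest model of this is that we observe $y_i$ together with

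$$x_i(t)=z_i(t+\theta_i), \tag{2}$$

where the shifts $\theta_i$ are unknown. If $z_i$ is stationary, the law of $x_i$ does not depend on $\theta_i$, so the curves cannot be registered beforehand. Can the shape of $\eta$ still be recovered, and how fast?

For aligned curves, optimal rates are known in mean regression [3], in quantile regression [4] and under discrete sampling [5]. With eigenvalues $k^{-2a}$ and smoothness $s$, the benchmark for fully observed curves is $n^{-2s/(2s+2a+1)}$. Phase variation is usually handled by registration [6] or by maximizing over warpings [7]. We know of no minimax theory for (1)–(2).

The closest results concern noisy shifted copies of a single signal. Bigot and Gadat [8] obtained deconvolution rates for a known shift density with polynomially decaying Fourier coefficients, which excludes uniform shifts. For an unknown shift law, Bontemps and Gadat [9] gave logarithmic upper and lower bounds that do not match. Work on multi-reference alignment [10,11] fixes the bandwidth and lets the noise grow, and shows that gaps in the spectrum make estimation harder. Dou, Fan and Zhou [12] found the dependence on the bandwidth for flat or slowly decaying spectra that are not square summable. Here the coefficient is square integrable, the bandwidth is infinite and the noise level is fixed.

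For fully observed, periodic, stationary Gaussian curves and independent errors, we prove matching upper and lower bounds on three classes of coefficients. Smooth coefficients can be recovered, but in the worst case only at a logarithmic rate. Coefficients with separated kinks and a non-vanishing first harmonic can be recovered at a polynomial rate, whose exponent tends to one as the smoothness between the kinks grows. For polynomially decaying spectra with a non-vanishing first harmonic and no long gaps, the exponent has two breakpoints, at which our bounds match up to logarithms. We also obtain these rates for the shifted-signal model.

Several tools are borrowed. Passing phases from one frequency to the next is classical in bispectrum inversion [13]. Gaussian integration by parts has been used to extract moments in mixtures of regressions [14], and multiscale synchronization appears in [15]. Bounding a divergence through moment tensors and Jensen's inequality follows [10]. Recovering singularities from a band of high frequencies is studied in [16]. The main new steps are a random-walk bound on the information in moments of all orders, and a phase estimator that attains this bound.

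Section 2 describes the model and Section 3 states the results. Section 4 constructs the estimators and Section 5 concludes. Proofs are in the Appendices.

## 2. Functional linear regression with unknown time shifts

### 2.1. The model in the Fourier basis

All functions are real and 1-periodic. Write $\eta_k=\int_0^1\eta(t)e^{-2\pi ikt}dt$, and let $\Pi_K$ be the projection on frequencies $|k|\le K$. Dropping the subject index, (2) reads $x_k=z_ke^{2\pi ik\theta}$.

We take $\eta_0=0$. The mean level of a stationary Gaussian curve is independent of its other coefficients, so its effect can be included in the error. A common shift of $\eta$ is not identifiable, and we use the distance

$$d(\eta,\eta')=\min_\theta\|\eta-\eta'(\cdot+\theta)\|_2 .$$

Ignoring the shifts can remove the signal entirely. Suppose they are independent and uniform. The population version of the composite quantile criterion of [1] is convex in the candidate slope and unchanged when that slope is shifted. Averaging over shifts shows that zero minimizes it among slopes of mean zero, whatever $\eta$ is.

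### 2.2. Three classes of coefficients

Fix constants $0<c_0<C_0$.

*Smooth coefficients.* Let $\mathcal S(s)=\{\eta:\sum_{k\ge1}k^{2s}|\eta_k|^2\le C_0^2\}$.

*Bumpy coefficients.* Let $\Psi_q$ have Fourier coefficients $(2\pi ik)^{-q}$, $k\ne0$. It is a polynomial on $(0,1)$, and its derivative of order $q-1$ jumps at $0$. Fix integers $J\ge1$ and $\beta'\ge\beta\ge2$. Let $\mathcal G$ consist of the functions

$$g(t)=\sum_{j=1}^J\sum_{q=\beta}^{\beta'}c_{jq}\Psi_q(t-t_j),\qquad |c_{jq}|\le C_0,\quad |c_{j\beta}|\ge c_0,$$

whose knots $t_j$ are at least $c_0$ apart on the circle. Put

$$\mathcal B(s,\beta)=\{\eta=g+h:\ g\in\mathcal G,\ h\in\mathcal S(s),\ |\eta_1|\ge c_0\}.$$

We take $c_0$ small enough that some $g\in\mathcal G$ has $|g_1|\ge c_0$. The knots and the $c_{jq}$ are unknown. For $\beta=2$ and $\beta'\ge s$, this describes functions that are smooth apart from $J$ kinks, the shape of the bumpy example in [1].

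*Rough coefficients.* For real $\beta>1/2$ and a fixed integer $D\ge1$, let $\mathcal R(\beta)$ consist of those $\eta$ with $|\eta_1|\ge c_0$ and

$$|\eta_k|\le C_0k^{-\beta},\qquad \max_{k\le j<k+D}|\eta_j|\ge c_0k^{-\beta}\qquad(k\ge1).$$

## 3. Theoretical properties

We work under the following assumptions.

**A1.** The curves are i.i.d., centred, stationary and Gaussian. Thus $z_k$, $k\ge1$, are independent circular complex normal variables. Their variances $\lambda_k=\lambda_{-k}$ are unknown and satisfy $c_\lambda k^{-2a}\le\lambda_k\le C_\lambda k^{-2a}$, with $a\ge0$.

**A2.** The errors are i.i.d. and independent of the curves, and $|Ee^{iu\varepsilon}|\ge1/2$ for a known $u>0$.

**A3.** The shifts are arbitrary unknown numbers, and each $x_i$ is observed in full.

For $a\le1/2$ the curve is a generalized process, identified with its Fourier coefficients. Every error law satisfies the inequality in A2 for small enough $u$.

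Define $\mathcal M_n(\Theta)=\inf_{\hat\eta}\sup E\,d^2(\hat\eta,\eta)$. The supremum is over $\eta\in\Theta$ and over all variances, error laws and shifts allowed by A1–A3. Estimators and the constants $c,C$ may depend on the parameters of the class and of A1–A2. Throughout, $n$ is sufficiently large.

**Theorem 3.1:** *Under A1–A3, for $s\ge1$,*

$$\mathcal M_n\{\mathcal S(s)\}\asymp\Big(\frac{\log\log n}{\log n}\Big)^{2s}.$$

So the shape of a smooth coefficient is identified without knowledge of the shifts or of the error law. The rate is slow because, for a coefficient supported on the frequencies $1$ and $K$, the relative phase first appears in moments of order $K+1$. A singularity fills such gaps in the spectrum.

**Theorem 3.2:** *Under A1–A3, for an integer $\beta\ge2$ and $s>\beta$,*

$$\mathcal M_n\{\mathcal B(s,\beta)\}\asymp n^{-2s/(2s+4a+2\beta+2)}.$$

For curves as rough as Brownian motion ($a=1$), a kink changes the rate from logarithmic to $n^{-2s/(2s+10)}$. Sharper singularities, that is, smaller $\beta$, give faster rates.

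For the third class, put $b=a+\beta$ and

$$\gamma=\begin{cases}4b,& 1/2<b\le1,\\ 6b-2,&1\le b\le3/2,\\ 4b+1,& b\ge3/2.\end{cases} \tag{3}$$

**Theorem 3.3:** *Under A1–A3, for $\beta>1/2$ and $b\notin\{1,3/2\}$,*

$$\mathcal M_n\{\mathcal R(\beta)\}\asymp n^{-(2\beta-1)/\gamma}.$$

*For $b\in\{1,3/2\}$ the same holds up to a power of $\log n$.*

The aligned benchmark has $2b$ in place of $\gamma$. When $b<1$, the least favourable perturbations change individual phases. When $b>1$, they make the phase drift slowly across an octave. Such a drift is best detected by comparing distant frequencies if $b<3/2$, and neighbouring frequencies if $b>3/2$.

The slow rates do not come from ignorance of the error law.

**Theorem 3.4:** *Suppose the $\lambda_k$ and the error law are known. Let the errors be Cauchy with any fixed scale, or normal with a sufficiently large fixed variance. Then the lower bounds of Theorems 3.2 and 3.3 still hold. Over $\mathcal S(s)$, $s\ge1$, the minimax risk decays more slowly than every power of $n$ in the Cauchy case, and is at least $c(\log n)^{-2s}$ in the normal case.*

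Finally, consider the shifted-signal model of [8,9,12], with independent Brownian motions $W_i$:

$$dY_i(t)=\eta(t+\theta_i)\,dt+\sigma\,dW_i(t),\qquad i=1,\dots,n. \tag{4}$$

**Theorem 3.5:** *In model (4), with $\sigma>0$ fixed and known and with arbitrary unknown shifts, Theorems 3.1–3.3 hold with $a=0$.*

## 4. Estimation algorithm

### 4.1. Shift-invariant statistics

Put $X_k=|k|^ax_k$ and $f_k=u|k|^a\lambda_k\eta_k$, so that $|f_k|\asymp|k|^{-a}|\eta_k|$. Let $p=|Ee^{iuy}|^2$. By A1–A2, $p\ge p_0>0$ on each class.

A *relation* is a finite multiset $\nu$ of nonzero integers that sums to zero and contains no pair $k,-k$. Write $|\nu|$ for its size and $X^\nu=\prod_{k\in\nu}X_k$, and define $f^\nu$ likewise. Neither $X^\nu$ nor $|X_k|$ depends on the shift.

Given $n'$ disjoint triples of subjects $(y,x),(y',x'),(y'',x'')$, let "ave" denote the average over triples, and define

$$T_\nu=\operatorname{ave}\{i^{-|\nu|}e^{iu(y-y')}X^\nu\},\qquad \hat p=\max[p_0,\operatorname{ave}\cos\{u(y-y')\}],$$

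$$\hat A_k^2=\hat p^{-1}\Big(\operatorname{ave}\big[\cos\{u(y-y')\}(|X_k''|^2-|X_k|^2)\big]\Big)_+ .$$

**Lemma 4.1:** *Under A1–A3, uniformly over each class, for distinct relations of size at most $L$ and fixed complex weights $w_\nu$,*

$$E\Big|\sum_\nu w_\nu(T_\nu-pf^\nu)\Big|^2\le\frac{C^LL!}{n'}\sum_\nu|w_\nu|^2, \tag{5}$$

$$E(\hat A_k^2-|f_k|^2)^2+E(\hat p-p)^2\le C/n'. \tag{6}$$

We compute $\hat p$ and the $\hat A_k$ from one half of the sample, called the pilot, and the $T_\nu$ from the other half. Write $\operatorname{ph}w=w/|w|$, with $\operatorname{ph}0=1$.

Given estimates $\hat f_1,\dots,\hat f_K$, set $\hat\eta_k=\hat f_k/(uk^a\hat\lambda_k)$ for $1\le k\le K$, and $\hat\eta_k=0$ for $k>K$. Here $\hat\lambda_k$ is the sample mean of $|x_k|^2$, clipped to the interval in A1. Since $E(\hat\lambda_k/\lambda_k-1)^2\le1/n$,

$$E\,d^2(\hat\eta,\Pi_K\eta)\le C\,E\min_\theta\sum_{k=1}^Kk^{2a}|\hat f_k-f_ke^{2\pi ik\theta}|^2+C/n. \tag{7}$$

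### 4.2. Smooth coefficients

Let $K=\lfloor c\log n/\log\log n\rfloor$ with $c$ small, $\tau=K^{-s-a-1}$, and $S=\{1\le k\le K:\hat A_k>2\tau\}$. Set $\hat f_k=0$ outside $S$.

If $S$ is nonempty, let $k_0$ be its greatest common divisor, and let $\nu_0$ be a smallest multiset from $\pm S$ with sum $k_0$. For $k\in S$, join $k$ to $k/k_0$ copies of $-\nu_0$ and cancel opposite pairs. Split the result into at most $2K^2$ relations $\nu$ of size at most $2K$, which is possible by Appendix 4. Put

$$\hat f_k=\min(\hat A_k,C)\prod_\nu\operatorname{ph}T_\nu,$$

where $C$ bounds all $|f_k|$ on the class.

### 4.3. Rough and bumpy coefficients

Appendix 6 shows that $\mathcal B(s,\beta)\subset\mathcal R(\beta)$ after a change of constants. Choose the time origin so that $f_1>0$. Call $\{lD+1,\dots,(l+1)D\}$ window $l$, for $l\ge1$. There is $c_1>0$ such that $f_1\ge c_1$ and window $l$ contains a $k$ with $|f_k|\ge2c_1l^{-b}$.

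*Step 1: anchors.* Let $k(l)$ maximize $\hat A_k$ over window $l$, and put

$$F_l=l^bf_{k(l)},\qquad \omega_l=\operatorname{ph}F_l,\qquad G_l=\max(c_1,l^b\hat A_{k(l)}).$$

Let $\hat f_1$ be $\hat A_1$ clipped to $[c_1,C]$. Consider integers $k_1,\dots,k_j$ of modulus at least 2 with no opposite pair. Complete them to a relation $\nu$ by adding $\mu$ copies of $1$ or of $-1$, and write $T[k_1,\dots,k_j]=T_\nu/(\hat p\hat f_1^{\mu})$. Then

$$R_{l,j}=\{lj(l+j)\}^b\,T[k(l+j),-k(l),-k(j)]$$

estimates $F_{l+j}\bar F_l\bar F_j$, and it uses $\mu\le2D$.

*Step 2: phases.* If $b\ge3/2$, put

$$\hat\omega_1=\operatorname{ph}T[k(1)],\qquad \hat\omega_{l+1}=\hat\omega_l\,\hat\omega_1\operatorname{ph}R_{l,1}. \tag{8}$$

If $b<3/2$, use Section 4.4.

*Step 3: coefficients.* Put $\hat f_{k(l)}=l^{-b}G_l\hat\omega_l$. For the other $k$ in window $l$, put $\hat f_k=l^bT[k,-k(l)]\hat\omega_l/G_l$. For $2\le k\le D$, put $\hat f_k=T[k]$. Form $\hat\eta$ as in Section 4.1.

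*Step 4: bumpy coefficients only.* Report a minimizer $\tilde\eta$ of $\|\Pi_K\tilde\eta-\hat\eta\|_2$ over the compact set $\mathcal B(s,\beta)$.

### 4.4. Multiscale phase recovery for $b<3/2$

A *block* is an interval $I$ of indices carrying unit complex numbers $\rho_l$. These estimate the $\omega_l$ up to a common rotation. To *align* a block $I'$ with its left neighbour $I$, multiply all its $\rho_{l'}$ by $\operatorname{ph}S_{I,I'}$, where

$$S_{I,I'}=\frac1{|I||I'|}\sum_{l\in I,\ l'\in I'}\rho_l\bar\rho_{l'}\,R_{l,l'-l}\,\frac{\hat\omega_{l'-l}}{G_{l'-l}}. \tag{9}$$

Let $M\ge4$ be a large fixed power of two. For $l<M$, put $\hat\omega_l=\operatorname{ph}T[k(l)]$. Then treat the octaves $[r,2r)$, $r=M2^q\le K$, in increasing order. Each octave starts from singletons with $\rho_l=1$ and passes through stages $h=0,\dots,q$.

- At a stage $h<q$, pair the dyadic blocks of length $2^h$, align each pair and merge it.
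- At stage $q$, align the $M$ resulting blocks from left to right, and set $\hat\omega_l=\rho_l$. The first block is aligned with the last block of the previous octave. If $q=0$, it is aligned with $\{M-1\}$ carrying $\hat\omega_{M-1}$.

The differences $l'-l$ in (9) are below $2^{h+1}\le r$, so the phases needed are already available.

Each stage uses its own subsample. Fix $0<\iota<\min(1/2,\gamma-2)$, with also $\iota<|2b-2|$ if $b\ne1$. Stage $(q,h)$ receives

$$n_{q,h}\ge cn(r/K)^\iota\,(2^{-\iota h}+2^{-\iota(q-h)}) \tag{10}$$

triples. If $b=1$, replace the last factor by $1/\log n$. For small $c$, independent of $M$, these subsamples fit in half the sample.

**Proposition 4.2:** *Under A1–A3, for $\eta\in\mathcal R(\beta)$, $b\ne1$ and $1\le K\le n^{1/\gamma}$, Steps 1–3 give*

$$E\,d^2(\hat\eta,\Pi_K\eta)\le CK^{1-2\beta+\gamma}/n.$$

*For $b=1$ the bound holds with an extra factor $(\log n)^5$.*

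## 5. Conclusion

For stationary Gaussian curves under cyclic shifts, a common time origin is not needed to learn the shape of the coefficient, even with errors that have no moments. The cost depends sharply on that shape. Local features, which motivated the wavelets in [1], supply a reference at all frequencies and make polynomial rates possible.

Several restrictions remain. The curves are periodic and fully observed, and the estimators do not adapt to the parameters of the class. Step 4 is a non-convex problem whose computation we have not studied. Logarithmic gaps remain at $b=1$ and $b=3/2$. The exact rate in Theorem 3.1 is a worst case over error laws, and our lower bounds for normal errors in (1) require a large variance. Discrete sampling and general time warping are natural next questions.

## Appendices

We repeatedly use the inequality $|\operatorname{ph}w-\operatorname{ph}w'|\le2|w-w'|/|w'|$.

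### Appendix 1. Proof of Lemma 4.1

The statistics do not depend on the shifts, so set all shifts to zero. Let $U=\int z\eta$. Then $uE(X_kU)=f_k$ for $k\ne0$. Differentiating the joint Gaussian generating function gives, for every polynomial $P$,

$$E\{e^{iuU}P((X_k)_k)\}=Ee^{iuU}\cdot EP((X_k+if_k)_k).$$

If $\nu$ has no opposite pair, independence and circular symmetry give $E\prod_{k\in\nu}(X_k+if_k)=i^{|\nu|}f^\nu$. Hence $ET_\nu=pf^\nu$.

Rotating the $X_k$, $k\ge1$, separately shows that monomials of distinct relations are orthogonal. Also $E|X^\nu|^2\le C^LL!$ and $|e^{iu(y-y')}|=1$. This proves (5).

For $P=X_kX_{-k}$, the last expectation in the display is $E|X_k|^2-|f_k|^2$. So the average defining $\hat A_k^2$ has mean $p|f_k|^2$ and variance at most $C/n'$. The average defining $\hat p$ has mean $p$ and variance at most $1/n'$. Since $\hat p\ge p_0$ and $|f_k|\le C$, (6) follows. ∎

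### Appendix 2. Proof of Proposition 4.2

**Reduction to phases.** We have $|F_l|\le C$. If $|F_l|<c_1$, then some $k$ in window $l$ satisfies $l^{2b}|\hat A_k^2-|f_k|^2|\ge c_1^2$. Moreover,

$$|G_l-|F_l||\le l^{2b}\big|\hat A_{k(l)}^2-|f_{k(l)}|^2\big|/c_1$$

unless $|F_l|<c_1=G_l$. So (6) gives

$$\Pr(|F_l|<c_1)+E(G_l-|F_l|)^2\le Cl^{4b}/n. \tag{11}$$

Given the pilot, $T[k_1,\dots,k_j]$ has mean $\varkappa_\mu f_{k_1}\cdots f_{k_j}$, where $\varkappa_\mu=pf_1^\mu/(\hat p\hat f_1^\mu)$. For $\mu\le2D$ we have $c\le\varkappa_\mu\le C$ and $E(\varkappa_\mu-1)^2\le C/n$. With $e_l=E|\hat\omega_l-\omega_l|^2$, it follows that

$$E\max_{\mu\le2D}|\varkappa_\mu\bar F_l\hat\omega_l/G_l-1|^2\le C(l^{4b}/n+e_l). \tag{12}$$

By (5), (11) and (12), $E|\hat f_k-f_k|^2\le Cl^{-2b}(l^{4b}/n+e_l)$ for $k$ in window $l$. For $k\le D$ the error is at most $C/n$. In view of (7) and $4b\le\gamma$, it suffices to prove

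$$\sum_{l\le K}l^{-2\beta}e_l\le CK^{1-2\beta+\gamma}/n. \tag{13}$$

The direct estimates $\operatorname{ph}T[k(l)]$, $l<M$, have $e_l\le C_M/n$, by (5) and (11).

**The case $b\ge3/2$.** Outside a pilot event of probability at most $Cl^{4b+1}/n$, we have $|F_j|\ge c_1$ for all $j\le l$. Write $R_{j,1}$ as its conditional mean times $1+\zeta_j$. By (8),

$$\hat\omega_l\bar\omega_l=(\hat\omega_1\bar\omega_1)^l\prod_{j<l}\operatorname{ph}(1+\zeta_j).$$

Since $|\operatorname{ph}(1+\zeta)-e^{i\operatorname{Im}\zeta}|\le C|\zeta|^2$ for all complex $\zeta$,

$$|\hat\omega_l-\omega_l|\le l|\hat\omega_1-\omega_1|+\Big|\sum_{j<l}\zeta_j\Big|+\min\Big(2,\,C\sum_{j<l}|\zeta_j|^2\Big).$$

By (5), the conditional expectations of $|\sum\zeta_j|^2$ and $\sum|\zeta_j|^2$ are both at most $Cl^{4b+1}/n$. Using $\min(2,w)^2\le2w$, we get $e_l\le Cl^{4b+1}/n$, which gives (13).

**The case $b<3/2$, $b\ne1$.** Put $\varrho(r)=r^\gamma(K/r)^\iota/n$ and $\gamma'=\gamma-\iota>2$. We show by induction over powers of two $r\le2K$ that

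$$\frac1r\sum_{l<r}e_l\le H\varrho(r) \tag{14}$$

for a constant $H\ge1$. For $r\le M$ this holds once $H\ge C_M$. Suppose it holds up to $r=M2^q\le K$. Below, $C$ does not depend on $M$ or $H$.

For a block $I$, define

$$m_I=\frac1{|I|}\sum_{l\in I}\bar\rho_lF_l,\qquad \Gamma_I=\frac1{|I|}\sum_{l\in I}\max(|F_l|,c_1)-|m_I|.$$

Since $\max(|F_l|,c_1)-|F_l|\cos\phi\ge c_1(1-\cos\phi)/2$ for every $\phi$,

$$\frac1{|I|}\sum_{l\in I}|\bar\rho_l\omega_l-\operatorname{ph}m_I|^2\le C\Gamma_I. \tag{15}$$

*One alignment.* At stage $(q,h)$, write $S_{I,I'}=\bar m_Im_{I'}+N$. Rotating a whole block does not change $|N|$, so we may treat the $\rho_l$ as determined by earlier stages.

Each relation occurs at most twice in (9). By (5), the conditional variance of $S_{I,I'}$ is at most $Cr^{4b}2^{(2b-2)h}/n_{q,h}$. Each difference $l'-l$ is below $2^{h+1}$ and has total weight at most $2^{-h}$ in (9). By (12) and (14), the conditional bias therefore has mean square at most $CH\varrho(2^h)$. With (10), this yields

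$$E|N|^2\le C\varrho(r)\,(2^{-ch}+2^{-c(q-h)})+CH\varrho(2^h). \tag{16}$$

After alignment, the angle $\phi$ between $m_I$ and $m_{I'}$ satisfies

$$|1-e^{i\phi}|\le2\min\{1,\ |N|/|m_Im_{I'}|\}. \tag{17}$$

*Merging.* Let $t=\min(|m_I|,|m_{I'}|)$ and $\bar\Gamma=(\Gamma_I+\Gamma_{I'})/2$. Projecting on the direction of the larger of $m_I,m_{I'}$ gives

$$\Gamma_{I\cup I'}\le\bar\Gamma+t|1-e^{i\phi}|^2/4.$$

If $t\ge c_1/2$, the last term is at most $C|N|^2$. Otherwise $\bar\Gamma\ge c_1/4$, and the last term is at most

$$t\min(1,|N|/t^2)^2\le|N|^{1/2}\le C\bar\Gamma^{3/4}|N|^{1/2}.$$

In both cases $\Gamma_{I\cup I'}^{1/4}\le\bar\Gamma^{1/4}+C|N|^{1/2}$. By Minkowski's inequality,

$$(E\Gamma_{I\cup I'})^{1/4}\le(E\bar\Gamma)^{1/4}+C(E|N|^2)^{1/4}.$$

The first term on the right has coefficient one, so errors are not amplified from stage to stage. Singletons have $E\Gamma\le C\varrho(r)$ by (11). Summing the geometric series given by (16), we find that $E\Gamma_I$ for each final block of the octave, and $E|N|^2$ for each alignment at stage $q$, are at most

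$$\Upsilon(r)=C(1+HM^{-\gamma'})\varrho(r).$$

*Linking the final blocks.* Each octave has $M$ final blocks, and $\Upsilon$ grows geometrically over octaves. If $|m_I|<c_1/2$, then $\Gamma_I>c_1/2$. So, outside an event of probability at most $C_M/n+CM\Upsilon(r)$, the block $\{M-1\}$ and all final blocks below $2r$ have $|m_I|\ge c_1/2$.

In that case, by (17), $|\operatorname{ph}m_I-1|$ is at most $|\hat\omega_{M-1}-\omega_{M-1}|$ plus $C$ times the sum of $|N|$ over the links leading to $I$. Hence

$$E|\operatorname{ph}m_I-1|^2\le C_M/n+CM^2\Upsilon(r).$$

Combining this with (15),

$$\frac1{2r}\sum_{l<2r}e_l\le(C_M+CHM^{2-\gamma'})\varrho(r).$$

Choose $M$ so that $CM^{2-\gamma'}\le1/2$, and then $H\ge2C_M$. This proves (14). Since $\gamma'+1-2\beta>0$, summing over octaves gives (13).

**The case $b=1$.** The first term of (16) becomes $C\varrho(r)\log n$, and each octave has at most $C\log n$ stages. The same proof applies with $\varrho$ multiplied by $(\log n)^5$. ∎

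### Appendix 3. An information bound

For the lower bounds we fix the $\lambda_k$ and draw the shifts independently and uniformly. A maximal risk dominates this average. Let $P_\eta$ be the resulting law of one observation, and put

$$v^2=\sum_{k\ne0}\lambda_k|\eta_k|^2,\qquad \pi_k=\lambda_k|\eta_k|^2/v^2.$$

In model (4), use $\lambda_k=\sigma^{-2}$. Let $\kappa_1,\kappa_2,\dots$ be i.i.d. with law $\pi$. For an odd function $\delta:\mathbb Z\to\mathbb R$, define

$$V_L(\delta)=E\Big[\Big\{\sum_{j=1}^L\delta(\kappa_j)\Big\}^2\,\mathbf 1\Big\{\sum_{j=1}^L\kappa_j=0\Big\}\Big].$$

Let $p_*$ be the density proportional to $(\sin y/y)^2+\{\cos y/(y+\pi/2)\}^2$, rescaled to satisfy A2. It is at least $c/(1+y^2)$, and its characteristic function is Lipschitz with compact support.

**Lemma A.1:** *Suppose $c\le v\le C$ and $\eta'_k=\eta_ke^{i\delta(k)}$. Then*

$$\chi^2(P_{\eta'},P_\eta)\le\sum_{L\ge1}w_LV_L(\delta),$$

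*where one may take*

1. *$w_L=C^L/L!$ for the error density $p_*$, and in model (4);*
2. *$w_L=C_qL^{-q}$, for any $q$, for Cauchy errors;*
3. *$w_L=C2^{-L}$ for $N(0,\sigma^2)$ errors with $\sigma\ge4v$.*

**Proof:** By stationarity, $x$ is independent of $\theta$. So the density of $y$ given $x$ is $\int p_\varepsilon\{y-U(\theta)\}d\theta$, where

$$U(\theta)=\sum_kx_k\bar\eta_ke^{-2\pi ik\theta}\sim N(0,v^2).$$

We have $\int U\,d\theta=0$. Also $Q=\int U^2d\theta$ is $v^2$ times a convex combination of squared standard normal coordinates of $x$.

Let $h_L$ be the orthonormal Hermite polynomials, and put $H_L=\int h_L\{U(\theta)/v\}d\theta$. Define $H_L'$ from $\eta'$ in the same way. Both belong to the $L$th Wiener chaos. For jointly normal standard variables, $Eh_L(\xi)h_L(\xi')=(E\xi\xi')^L$. Therefore

$$EH_LH_L'=\int\Big\{\sum_k\pi_ke^{i\delta(k)+2\pi ik\theta}\Big\}^Ld\theta=E\Big[\cos\Big\{\sum_j\delta(\kappa_j)\Big\}\mathbf 1\Big\{\sum_j\kappa_j=0\Big\}\Big].$$

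Both $EH_L^2$ and $EH_L'^2$ equal this expression with $\delta=0$. Hence $E(H_L'-H_L)^2\le V_L(\delta)$.

Expand $p_\varepsilon(y-v\xi)=\sum_La_L(y)h_L(\xi)$. The two conditional densities differ by $\Delta=\sum_La_L(y)(H'_L-H_L)$.

*Cauchy errors and $p_*$.* By Jensen's inequality, the conditional density is at least $c/(1+y^2+Q)$. For a standard normal coordinate $\xi$ and a function $F$ with chaos components $F_L$, integration by parts gives

$$E\xi^2F^2\le2EF^2+4E(\partial_\xi F)^2\le\sum_L(4L+2)EF_L^2.$$

Thus

$$\chi^2\le C\int E\{\Delta^2(1+y^2+Q)\}\,dy\le C\sum_{L\ge1}L\,V_L(\delta)\int(1+y^2)a_L(y)^2dy.$$

For $0\le q\le L$, Parseval's identity for the $q$th derivative in $\xi$ gives

$$\frac{L!}{(L-q)!}\,a_L(y)^2\le v^{2q}E\,p_\varepsilon^{(q)}(y-v\xi)^2.$$

Consequently

$$\int(1+y^2)a_L(y)^2dy\le Cv^{2q}\frac{(L-q)!}{L!}\int(1+y^2)\,p_\varepsilon^{(q)}(y)^2dy.$$

For Cauchy errors the last integral is finite for each fixed $q$. For $p_*$, take $q=L$; the integral is at most $C^L$ by Plancherel's theorem.

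*Normal errors.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. By Jensen's inequality, the conditional density is at least $\varphi_\sigma(y)e^{-Q/(2\sigma^2)}$, and $Ee^{Q/\sigma^2}\le Ee^{\xi^2/16}<\infty$. Gaussian hypercontractivity [17, Chapter 5] states that $\|F\|_4^2\le\sum_L3^LEF_L^2$. With the Cauchy–Schwarz inequality, it gives

$$\chi^2\le C\sum_L3^LV_L(\delta)\int a_L^2/\varphi_\sigma .$$

Here $a_L(y)=(v/\sigma_1)^Lh_L(y/\sigma_1)\varphi_{\sigma_1}(y)$, with $\sigma_1^2=\sigma^2+v^2$. Mehler's formula gives $h_L(w)^2\le C2^Le^{w^2/3}$. Since $\sigma\ge4v$, it follows that $\int a_L^2/\varphi_\sigma\le C(2/17)^L$.

*Model (4).* The likelihood ratio against pure noise is $\int e^{U(\theta)-v^2/2}d\theta$, with $U(\theta)=\sigma^{-1}\int\eta(t+\theta)\,dW(t)$. It is at least $e^{-v^2/2}$, and it equals $\sum_Lv^LH_L/\sqrt{L!}$. Hence $\chi^2\le e^{v^2/2}\sum_Lv^{2L}V_L(\delta)/L!$. ∎

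Let $\delta_K$ be the odd function that vanishes on $[0,K]$ and $[2K,\infty)$, equals 1 on $[5K/4,7K/4]$, and is linear on the two remaining intervals. Let $\delta^{(k)}=\mathbf 1_{\{k\}}-\mathbf 1_{\{-k\}}$.

**Lemma A.2:** *If $\pi_k\le C|k|^{-2b}$ with $b>1/2$, then $V_L(\delta^{(k)})\le CL^{2b+4}k^{-4b}$ and*

$$V_L(\delta_K)\le CL^{2b+4}\times\begin{cases}K^{2-6b},&b<3/2,\\K^{-7}\log K,&b=3/2,\\K^{-4b-1},&b>3/2.\end{cases}$$

**Proof:** For $\delta^{(k)}$, a nonzero contribution requires one step equal to $\pm k$ and another of modulus at least $k/L$. There are at most $L^2$ choices of these two positions. Given the other steps, the zero-sum condition determines the second value from the first. So each choice has probability at most $Ck^{-2b}(k/L)^{-2b}$. The squared sum is at most $L^2$, which proves the first bound.

For $\delta_K$, we may assume, at the cost of a factor $L^2$, that $\kappa_1$ and $\kappa_2$ have the largest and second largest moduli. A nonzero contribution then requires $|\kappa_1|\ge K$ and $|\kappa_2|\ge|\kappa_1|/L$.

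Let $\ell(k)=\min(1,|k|/K)$. This function is subadditive, and $|\delta_K(k)-\delta_K(k')|\le4\ell(k-k')$. Since $\delta_K$ is odd and $\kappa_1+\kappa_2=-\sum_{j\ge3}\kappa_j$,

$$\Big|\sum_j\delta_K(\kappa_j)\Big|\le8\sum_{j\ge3}\ell(\kappa_j).$$

Given $\kappa_3,\dots,\kappa_L$, the zero-sum condition and the two inequalities have probability at most

$$C\sum_{|k|\ge K}|k|^{-2b}(|k|/L)^{-2b}\le CL^{2b}K^{1-4b}.$$

Hence $V_L(\delta_K)\le CL^{2b+4}K^{1-4b}E\ell(\kappa_1)^2$. In the three cases, the last expectation is at most a constant times $K^{1-2b}$, $K^{-2}\log K$ and $K^{-2}$. ∎

In every case of Lemma A.1, $\sum_Lw_LL^{2b+4}<\infty$. We combine the lemmas with two standard facts [18, Theorems 2.2 and 2.12].

- *Le Cam.* If $\chi^2(P_{\eta'},P_\eta)\le1/n$, every estimator has risk at least $c\,d^2(\eta,\eta')$ at one of $\eta,\eta'$.
- *Assouad.* If the same bound holds for all neighbours in a family indexed by $\{0,1\}^K$, every estimator of the index has maximal expected Hamming loss at least $cK$.

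### Appendix 4. Proof of Theorem 3.1

**Upper bound.** We use a classical ordering argument [19]. Take a multiset of nonzero integers in $[-K,K]$ with sum in $[0,K]$. Order it by adding a positive term when the running sum is at most zero, and a negative term otherwise, as long as such a term remains. All partial sums lie in $(-K,K]$. So a multiset with at least $2K$ terms has a nonempty zero-sum part of size at most $2K$.

It follows that $|\nu_0|<2K$. The zero-sum multiset built for $k$ in Section 4.2 thus has at most $2K^2$ terms, and it splits as claimed.

Choose $\theta$ so that $e^{-2\pi ik_0\theta}=\operatorname{ph}f^{\nu_0}$. Cancelling opposite pairs does not change a phase. Hence, for every $k\in S$,

$$\prod_\nu\operatorname{ph}f^\nu=e^{2\pi ik\theta}\operatorname{ph}f_k,$$

provided the $f_j$, $j\in S$, are nonzero.

By (6), outside a pilot event of probability at most $CKn^{-1/2}$, we have $|\hat A_k-|f_k||\le n^{-1/8}$ for all $k\le K$. Then $|f_k|\ge\tau$ on $S$, and $|f_k|\le3\tau$ off $S$. By (5), each $\operatorname{ph}T_\nu$ has conditional root mean squared error at most

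$$C\tau^{-2K}\{C^{2K}(2K)!/n\}^{1/2}\le K^{CK}n^{-1/2}\le n^{-1/4},$$

if the constant in $K$ is small enough. The $\hat f_k$ are bounded. So the right side of (7) is at most $CK^{2a+1}\tau^2+CK^Cn^{-1/4}\le CK^{-2s}$. Finally, $\|\eta-\Pi_K\eta\|_2^2\le CK^{-2s}$.

**Lower bound.** Let $\eta_1=C_0/2$ and $\eta_K=C_0K^{-s}/2$, with all other positive frequencies zero. Obtain $\eta'$ by multiplying $\eta_K$ by $e^{i}$. Both belong to $\mathcal S(s)$.

Consider a shift $|\theta|\le1/2$. If $2\pi K|\theta|\le1/2$, frequency $K$ contributes at least $cK^{-2s}$ to the squared distance. Otherwise frequency 1 contributes at least $cK^{-2}\ge cK^{-2s}$. So $d^2(\eta,\eta')\ge cK^{-2s}$.

A zero-sum sequence in $\{\pm1,\pm K\}$ with unequal numbers of $K$ and $-K$ has more than $K$ terms. Hence

$$\chi^2(P_{\eta'},P_\eta)\le\sum_{L>K}L^2w_L. \tag{18}$$

For the error density $p_*$ this is at most $(C/K)^K$. That is at most $1/n$ when $K$ is a large multiple of $\log n/\log\log n$. Le Cam's bound completes the proof. ∎

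### Appendix 5. Proof of Theorem 3.3

**Upper bound.** Apply Proposition 4.2 with $K=\lfloor n^{1/\gamma}\rfloor$, and use $\|\eta-\Pi_K\eta\|_2^2\le CK^{1-2\beta}$.

**Lower bound.** Start from $\eta_k=c_0k^{-\beta}$, and change only phases at frequencies $K\le k<2K$. All such functions lie in $\mathcal R(\beta)$. For a shift with $1/(8\pi K)\le|\theta|\le1/2$, the unchanged frequencies contribute at least

$$cK^{-2\beta}\sum_{k<K}\sin^2(\pi k\theta)\ge cK^{1-2\beta}$$

to the squared distance. For a smaller shift, each frequency at which the two phases differ by one radian contributes at least $cK^{-2\beta}$.

If $b>1$, take $\eta'_k=\eta_ke^{i\delta_K(k)}$. Then $d^2(\eta,\eta')\ge cK^{1-2\beta}$. Lemmas A.1 and A.2 give $\chi^2\le CK^{-\gamma}$, with an extra factor $\log K$ when $b=3/2$. Apply Le Cam's bound with $K$ a large multiple of $n^{1/\gamma}$, or of $(n\log n)^{1/7}$ when $b=3/2$.

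If $b\le1$, take the phases $e^{i\xi_k}$ with $\xi\in\{0,1\}^K$. The squared distance between two members is at least $cK^{-2\beta}$ times their Hamming distance. Neighbours have $\chi^2\le CK^{-4b}\le1/n$ when $K$ is a large multiple of $n^{1/(4b)}$. Replacing an estimator by the nearest member at most doubles its distance to the truth. Assouad's bound now gives risk at least $cK^{1-2\beta}$. ∎

### Appendix 6. Proof of Theorem 3.2

For $\eta\in\mathcal B(s,\beta)$ and $s>\beta$, uniformly over the class,

$$(2\pi ik)^\beta\eta_k=\sum_jc_{j\beta}e^{-2\pi ikt_j}+o(1)\qquad(k\to\infty).$$

The knots are separated, so the Vandermonde matrix $(e^{-2\pi ilt_j})_{0\le l<J,\,j\le J}$ has a uniformly bounded inverse. Among any $J$ consecutive values of $k$, the sum therefore has modulus at least $c$ for at least one. Thus $\mathcal B(s,\beta)\subset\mathcal R(\beta)$ for suitable constants and a large $D$. Here $b\ge2$, so $\gamma=4a+4\beta+1$.

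**Lemma A.3:** *For all large $K$ and all $\eta,\eta'\in\mathcal B(s,\beta)$,*

$$\|\eta-\eta'\|_2\le C\|\Pi_K(\eta-\eta')\|_2+CK^{-s}.$$

**Proof:** Fix a nonzero smooth function $0\le\psi\le1$ supported in $(1/2,1)$. The Sobolev parts have norm at most $CK^{-s}$ above frequency $K/2$. So it suffices to show, for $\Delta=g-g'$ with $g,g'\in\mathcal G$, that

$$\sum_{k>K}|\Delta_k|^2\le C\sum_k\psi(k/K)|\Delta_k|^2+CK^{-2s}. \tag{19}$$

Pair a knot of $g$ with a knot of $g'$ if they are less than $c_0/3$ apart. This splits $\Delta$ into at most $2J$ clusters, each having one or two knots. Knots in different clusters are at least $c_0/3$ apart. By repeated summation by parts, the cross terms between clusters on the right of (19) are uniformly smaller than any power of $K$. It is therefore enough to treat one cluster.

Let $\mathcal V$ be the complex span of $v^{-\beta},\dots,v^{-\beta'}$. For one cluster, with $v=k/K$,

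$$K^\beta|\Delta_k|=|(e^{-i\vartheta v}-1)P(v)+w(v)|.$$

Here $w\in\mathcal V$, and $\vartheta$ is $2\pi K$ times the difference of the knots, so $|\vartheta|\le\pi K$. For a single knot, $\vartheta=0$. Also $P(v)=c'v^{-\beta}\{1+O(1/K)\}$ on $v\ge1/2$, with $c\le|c'|\le C$.

Put $\|F\|_K^2=K^{-1}\sum_k\psi(k/K)|F(k/K)|^2$. For large $K$, these norms are uniformly equivalent on $\mathcal V$ to the norm of the coefficient vector. We claim that, for large $K$,

$$\inf_{w\in\mathcal V}\|(e^{-i\vartheta v}-1)v^{-\beta}+w\|_K\ge c\min(1,|\vartheta|). \tag{20}$$

Suppose not, and divide by $\min(1,|\vartheta|)$. Along a subsequence with $K\to\infty$, the rescaled $w$ converges in $\mathcal V$, and $\vartheta$ converges in $[-\infty,\infty]$.

- If $\vartheta\to0$, then $v^{1-\beta}\in\mathcal V$, which is false.
- If $\vartheta\to\vartheta_0$, finite and nonzero, then $e^{-i\vartheta_0v}$ is a rational function on an interval, which is false.
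- If $|\vartheta|\to\infty$, summation by parts shows that $e^{-i\vartheta v}v^{-\beta}$ is asymptotically orthogonal to $\mathcal V$. Its norm stays bounded below, again a contradiction.

This proves (20).

Let $B=\|(e^{-i\vartheta v}-1)P+w\|_K$. The $O(1/K)$ part of $P$ contributes at most $C\min(1,|\vartheta|)/K$. So (20) gives $\min(1,|\vartheta|)\le CB$, and then $\|w\|_K\le CB$. For $v\ge1$ we obtain $K^\beta|\Delta_k|\le CBv^{1-\beta}$. Since $\beta\ge2$,

$$\sum_{k>K}|\Delta_k|^2\le CK^{1-2\beta}B^2=C\sum_k\psi(k/K)|\Delta_k|^2 .$$

This proves (19). ∎

**Upper bound.** The class is invariant under shifts. Let $\eta^*$ be a shift of $\eta$ with $\|\Pi_K\eta^*-\hat\eta\|_2=d(\hat\eta,\Pi_K\eta)$. Step 4 gives $\|\Pi_K(\tilde\eta-\eta^*)\|_2\le2d(\hat\eta,\Pi_K\eta)$. By Lemma A.3 and Proposition 4.2,

$$E\,d^2(\tilde\eta,\eta)\le CK^{4a+2\beta+2}/n+CK^{-2s}.$$

Take $K=\lfloor n^{1/(2s+4a+2\beta+2)}\rfloor$, which is at most $n^{1/\gamma}$.

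**Lower bound.** Take $\eta\in\mathcal G$ with $|\eta_1|\ge c_0$. Let $\eta'_k=\eta_ke^{it\delta_K(k)}$, where $t=cK^{\beta-1/2-s}$. For small $c$ we have $\eta'-\eta\in\mathcal S(s)$, so $\eta'\in\mathcal B(s,\beta)$.

If $4\pi K|\theta|\le t/2$, the frequencies in $[5K/4,7K/4]$ contribute at least $ct^2K^{1-2\beta}$ to the squared distance, because $\eta\in\mathcal R(\beta)$. For any other $|\theta|\le1/2$, frequency 1 contributes at least $ct^2K^{-2}\ge ct^2K^{1-2\beta}$. Hence $d^2(\eta,\eta')\ge cK^{-2s}$.

By Lemmas A.1 and A.2,

$$\chi^2(P_{\eta'},P_\eta)\le Ct^2K^{-4b-1}\le CK^{-(2s+4a+2\beta+2)}.$$

Le Cam's bound, with $K$ a large multiple of $n^{1/(2s+4a+2\beta+2)}$, completes the proof. ∎

### Appendix 7. Proofs of Theorems 3.4 and 3.5

The lower bounds in Appendices 5 and 6 use only that $\sum_Lw_LL^{2b+4}<\infty$. This holds in every case of Lemma A.1. For normal errors, take $\sigma$ at least four times the largest value of $v$ on the class.

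For smooth coefficients, the right side of (18) is at most $1/n$ with $K$ of order $\log n$ for normal errors. For Cauchy errors the same holds with $K$ of order $n^{1/q}$, for any $q$. This proves Theorem 3.4.

Lemma A.1 gives the same weights in model (4) as for $p_*$, so all lower bounds of Theorem 3.5 follow.

For the upper bounds in (4), let $X_k=\int e^{-2\pi ikt}dY(t)$ and $f_k=\eta_k$. Put $\hat p=p=1$, $T_\nu=\operatorname{ave}X^\nu$ and $\hat A_k^2=(\operatorname{ave}|X_k|^2-\sigma^2)_+$. The joint law of these statistics does not depend on the shifts. Moreover $ET_\nu=f^\nu$, and (6) holds.

Let $F=\sum_\nu w_\nu X^\nu$, and let $E_0$ denote expectation under pure noise. A change of measure, the Cauchy–Schwarz inequality and hypercontractivity give

$$E|F|^2\le e^{\|\eta\|_2^2/(2\sigma^2)}(E_0|F|^4)^{1/2}\le C3^LE_0|F|^2\le C^LL!\sum_\nu|w_\nu|^2.$$

So (5) holds as well. With $\hat\eta_k=\hat f_k$, (7) is immediate. The upper bounds used the sampling model only through (5)–(7), so they carry over. ∎
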